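# Optimal Safe Forecast Horizons

Claude

*Autonomous unpublished manuscript*

*A series test and exact constants for the stationary lag family*

Preprint, January 2027

## Abstract

In the stationary lag family of Mesawi (2026), a binary record is either fair or copies one remote bit with a known bias $b_\ell$. A certifier approves a horizon over which a forecast is accurate to $\tau$ in total variation, with error probability $\alpha$. This note determines how long that horizon can be under independence. Put $z=\Phi^{-1}((1+\tau)/2)$. For $b_\ell=\ell^{-\gamma}/8$, the asymptotic optimum is $64z^2n^{2\gamma}$ when $\gamma<1/2$ and $4\gamma z^2n/\log n$ when $\gamma\ge1/2$. The converse holds for every predictor, convergent or not. For every predictor that strongly merges under each candidate, a simultaneously safe rule attains the optimum almost surely. When $\gamma\ge1/2$, the best approval probability has the limit profile $\min\{1,\alpha/\Phi(x)\}$ in a window of relative width $(\log n)^{-1/2}$, and under strong merging Mesawi's ideal rule attains exactly one quarter of the optimum. For arbitrary vanishing biases, one series decides which horizon schedules can be kept, provided the predictor converges and its own error does not move the threshold of the series. Such a predictor exists for every schedule.

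## 1 The question and its scope

Knowing that a safe horizon can grow does not say how much of it a given rule forfeits. A forecaster announces a law for the next block of a binary record, and a certifier decides how many of those bits to vouch for. The record is either fair or has a weak dependence at one unknown lag. Even on fair data, the certifier must guard against every lag that the record has not yet ruled out.

Mesawi (2026) introduced this problem and proved that, for a convergent predictor, safe expansion is possible exactly when the biases tend to zero. For $b_\ell=\ell^{-\gamma}/8$ and a strongly merging predictor, that paper finds the order of the horizon of an ideal rule built from likelihood confidence sets. It also caps every safe selector at the same order. At $\gamma=1/2$ and tolerance $1/4$, its two bounds are about $0.0005\,n/\log n$ and $80\,n/\log n$.

This note closes that gap. At those parameters, the optimum is about $0.203\,n/\log n$ and the ideal rule delivers about $0.051\,n/\log n$. There are three main results.

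1. Theorem 3 treats every vanishing bias sequence and every diverging schedule of horizons. The schedule gives each lag a deadline by which it must be excluded. A series formed from the information available at those deadlines determines the best probability of keeping the schedule. The two halves of the test match for a convergent predictor whose error does not move the threshold of the series.

2. Theorem 7 gives the exact constant for polynomial biases and, for $\gamma\ge1/2$, the exact second-order profile. Its converse makes no assumption on the predictor and uses safety at a single date. Requiring safety at all dates at once therefore costs nothing at these orders.

3. Theorem 11 gives a parallel series test for the ideal rule, which needs four times as much information per lag. For $\gamma\ge1/2$ and a strongly merging predictor, its horizon is almost surely asymptotic to one quarter of the optimum. No other choice of weights or reference law repairs the loss.

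Under strong merging, the test also shows that no bias sequence supports a linear horizon with probability above the error level, and that geometric biases give the threshold $2z^2n/\log\log n$. All results are asymptotic and concern this designed family. Section 6 credits the earlier methods behind the proofs. Appendix A supplies predictors that meet the premises.

## 2 The model family and the ideal rule

Let $X_t\in\{0,1\}$ and $s_t=2X_t-1$. Fix $0<\tau,\alpha<1$ and amplitudes $0<b_\ell\le1/8$ with $b_\ell\to0$. Logarithms are natural, $\Phi$ is the standard normal distribution function, and
$$z=\Phi^{-1}\Big(\frac{1+\tau}2\Big).$$
The candidates are $P_0,P_1,\dots$. The law $P_0$ is that of independent fair bits. Under $P_\ell$, the first $\ell$ bits are independent and fair, and each later bit equals $X_{t-\ell}$ with conditional probability $1/2+b_\ell$. Thus
$$Z_\ell(n):=\frac{P_\ell(X_{1:n})}{P_0(X_{1:n})}=\prod_{\ell<t\le n}(1+2b_\ell s_ts_{t-\ell}).$$
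Write $P^\beta_\ell$ and $Z^\beta_\ell$ for the same objects with amplitude $\beta$. For a fixed lag, the products $s_ts_{t-\ell}$ are independent signs, with mean zero under $P_0$ and mean $2\beta$ under $P_\ell^\beta$.

For $0\le c\le1$, under $P_\ell^{cb}$ the increment $\log(1+2bs_ts_{t-\ell})$ has absolute value $O(b)$ and
$$\text{mean }(4c-2)b^2+O(b^4),\qquad\text{variance }4b^2+O(b^4).\tag{1}$$
At $c=1$ the mean is the relative entropy
$$D(b)=\mathrm{kl}(\tfrac12+b,\tfrac12)=\sum_{k\ge1}\frac{(2b)^{2k}}{2k(2k-1)}\ge2b^2.\tag{2}$$

A predictor $R$ assigns a next-bit law to every finite history. Let $R_{h,H}$ and $P_{i,h,H}$ be the laws of the $H$ bits following a history $h$ under $R$ and $P_i$. At $h=X_{1:n}$, put
$$d_i(n,H)=d_{\rm TV}(P_{i,h,H},R_{h,H}),\qquad d_i(n,0)=0 .$$
This distance is nondecreasing in $H$. The predictor is *convergent* if $d_i(n,H)\to0$ almost surely under $P_i$ for all $i$ and $H$. It *strongly merges under* $P_i$ if $\sup_Hd_i(n,H)\to0$ almost surely under $P_i$.

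Let $\mathcal G_n$ be generated by $X_{1:n}$ and an independent seed $U$ whose law does not depend on the candidate. A *selector* is a sequence of $\mathcal G_n$-measurable nonnegative integers $H_n$. It is

- *fixed-date safe* if $P_i\{d_i(n,H_n)>\tau\}\le\alpha$ for all $i$ and $n$;
- *simultaneously safe* if $P_i\{d_i(n,H_n)>\tau\text{ for some }n\}\le\alpha$ for all $i$;
- *safely expanding* if it is simultaneously safe and $H_n\to\infty$ almost surely under every candidate.

Fix positive weights $a_i$ summing to one and let $M=\sum_ia_iP_i$. The *ideal rule* is
$$C_n(\alpha)=\{i:P_i(X_{1:n})\ge\alpha M(X_{1:n})\},\qquad H_n^*=\max\{0\le H\le n:d_i(n,H)\le\tau\ \ \forall i\in C_n(\alpha)\}.$$
The following facts hold at every level $\alpha\in(0,1)$ (Mesawi, 2026, equation (13), Lemma 5, and the sufficiency part of Theorem 3).

- **(F1)** $P_i\{i\in C_n(\alpha)\text{ for all }n\}\ge1-\alpha$.
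- **(F2)** Almost surely under $P_i$, $M(X_{1:n})/P_i(X_{1:n})\to a_i$, and each fixed $j\ne i$ lies outside $C_n(\alpha)$ for all large $n$.
- **(F3)** If $R$ is convergent, then $H_n^*\to\infty$ almost surely under every candidate.

Let $J_m(b)$ be the total variation distance between $m$ independent Bernoulli$(1/2+b)$ variables and $m$ fair ones, with $J_0=0$. It is nondecreasing in $m$. The same paper (equation (15) and the proof of Proposition 6) gives
$$1-e^{-mb^2/2}\le J_m(b)\le b\sqrt{2m},\qquad \mathbb E_0\sqrt{Z_\ell(n)}\le e^{-(n-\ell)_+b_\ell^2/2}.\tag{3}$$

**Lemma 1.** *For every history $h$ of length $n$,*
$$d_{\rm TV}(P_{\ell,h,H},P_{0,h,H})=\Delta_\ell(n,H):=J_k(b_\ell),\qquad k=\min\{H,(n+H-\ell)_+\}.$$
*Uniformly in $m\ge1$ and $0<b\le1/8$,*
$$J_m(b)=2\Phi(b\sqrt m)-1+O(m^{-1/2}+b^2).\tag{4}$$

*Proof.* Given $h$, replace each future bit at a date $t>\ell$ by $s_ts_{t-\ell}$. This bijection turns the two conditional laws into product laws that differ in exactly $k$ coordinates.

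For (4), the likelihood ratio increases with the sum of the $m$ signs. Hence $J_m(b)$ is the largest gap between the two distribution functions of that sum. By the Berry–Esseen theorem, the gap at $y\sqrt m$ is
$$\Phi(y)-\Phi\Big(\frac{y-2b\sqrt m}{\sqrt{1-4b^2}}\Big)+O(m^{-1/2}).$$
Removing the denominator costs $O(b^2)$ uniformly in $y$. The maximum is then at $y=b\sqrt m$. □

## 3 The exact schedule boundary

A *schedule* is a sequence of positive integers $m_n\to\infty$. A selector *keeps* it on the event that $H_n\ge m_n$ for all large $n$. This section assumes that
$$d_0(n,m_n)\le\delta_n\quad\text{for all large }n,\quad P_0\text{-almost surely},\tag{5}$$
for a deterministic sequence $\delta_n\to0$ with $0\le\delta_n\le\min\{\tau,1-\tau\}/2$.

Strong merging under $P_0$ always supplies such a sequence. Choose increasing dates $n_k$ with $P_0\{\sup_{n\ge n_k}\sup_Hd_0(n,H)>1/k\}\le2^{-k}$, put $\delta_n=1/k$ on $[n_k,n_{k+1})$ for large $k$, and apply the Borel–Cantelli lemma.

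**Definition 2 (Deadlines and threshold).** For either sign, put
$$t_\ell^\pm=\min\{n\ge1:\Delta_\ell(n,m_n)>\tau\pm\delta_n\},\qquad\sigma_\ell^\pm=\sqrt{2(t^\pm_\ell-\ell)_+D(b_\ell)},$$
$$\theta^\pm=\inf\Big\{x\in\mathbb R:\sum_{\ell\ge1}e^{-(\sigma_\ell^\pm+x)^2/2}<\infty\Big\}\in[-\infty,\infty].$$

The deadline is the first date at which the scheduled block separates lag $\ell$ from independence. The quantity $(\sigma^\pm_\ell)^2/2$ is the relative entropy of $P_\ell$ from $P_0$ on the record at that date. Deadlines are finite by (3). They tend to infinity because $\Delta_\ell(n,m_n)=0$ for $\ell\ge n+m_n$, so finitely many terms of the schedule do not affect $\theta^\pm$. The summand is $e^{-x^2/2}\exp(-\sigma^2/2-x\sigma)$, so the series converges for every $x>\theta^\pm$. Write
$$\pi(\theta)=\min\{1,\alpha/\Phi(\theta)\},\qquad\pi(-\infty)=1,\quad\pi(\infty)=\alpha .$$

**Theorem 3 (Series test).** *Let $b_\ell\to0$, let $(m_n)$ be any schedule, and let $R$ satisfy* (5).

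*(a) Every fixed-date-safe selector keeps the schedule with $P_0$-probability at most $\pi(\theta^+)$.*

*(b) Suppose $R$ is convergent, $0<q\le1$, and $q\Phi(\theta^-)<\alpha$. Some safely expanding selector keeps the schedule with $P_0$-probability at least $q$. For $q=1$ it is deterministic.*

*(c) If $R$ is convergent and some safely expanding selector keeps the schedule $P_0$-almost surely, then $\Phi(\theta^+)<\alpha$.*

*Consequently, if $R$ is convergent and $\theta^+=\theta^-=\theta$, the supremum of the probability of keeping the schedule is $\pi(\theta)$ under either form of safety. In that case a safely expanding selector can keep it almost surely if and only if*
$$\sum_{\ell\ge1}e^{-(\sigma^\pm_\ell-u)^2/2}<\infty\qquad\text{for some }u>\Phi^{-1}(1-\alpha).\tag{6}$$

Neither the amplitudes nor the schedule need be monotone. The thresholds coincide when $\delta_n=0$, and Proposition 12 gives a strongly merging predictor with this property for every schedule. They also coincide in the examples of Section 4.

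### 3.1 Necessity: many lags imitate independence

The first lemma adapts the cycle expansion in Proposition 9 of Mesawi (2026). Rooting each cycle at an edge of the stronger lag allows unrelated amplitudes and dates.

**Lemma 4.** *Let $\ell\ne j$ be lags, let $N,N'\ge0$ be integers, and let $0\le\rho'\le\rho\le1/4$. Then*
$$1\le\mathbb E_0\prod_{i=1}^{N}(1+\rho s_is_{i+\ell})\prod_{i=1}^{N'}(1+\rho's_is_{i+j})\le e^{12N\rho^3}.$$

*Proof.* Form the graph with edges $\{i,i+\ell\}$, $i\le N$, of weight $\rho$ and edges $\{i,i+j\}$, $i\le N'$, of weight $\rho'$. The expectation is the sum of the weight products $w(F)$ over edge sets $F$ in which all degrees are even. The empty set gives the lower bound. Each such set splits into edge-disjoint cycles, so the sum is at most $\exp\sum_Cw(C)$, where $C$ ranges over cycles.

The lag-$j$ edges form disjoint paths, so every cycle uses a lag-$\ell$ edge. Degrees are at most four, so a given edge lies on at most $3^{r-2}$ cycles of length $r$. Hence $\sum_Cw(C)\le N\sum_{r\ge3}3^{r-2}\rho^r\le12N\rho^3$. □

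**Lemma 5.** *Fix $x\in\mathbb R$, and let $\sigma\to\infty$ along a sequence. For each $\sigma$, suppose given:*

- *a finite set $S$ of at least $\exp(\sigma^2/2+x\sigma)$ lags;*
- *amplitudes $\beta_\ell>0$ and dates $t_\ell$ with $\max_S\beta_\ell\to0$ and $2(t_\ell-\ell)_+D(\beta_\ell)\le\sigma^2$;*
- *events $A$ and $A_\ell\in\mathcal G_{t_\ell}$ such that every outcome in $A$ belongs to all but at most $K$ of the $A_\ell$, where $K\le e^{o(\sigma)}$.*

*Then $\max_{\ell\in S}P_\ell^{\beta_\ell}(A_\ell)\ge\Phi(x)P_0(A)-o(1)$.*

*Proof.* Increase each date to $t_\ell=\ell+N_\ell$, where $N_\ell=\lfloor\sigma^2/(2D(\beta_\ell))\rfloor\le\sigma^2/(4\beta_\ell^2)$. Abbreviate $Z_\ell=Z_\ell^{\beta_\ell}(t_\ell)$, and put $N^*=\lceil\sigma^8\rceil$.

*Thinning.* We find $S'\subseteq S$ of size $k\ge|S|/(4N^*)$ such that
$$\mathbb E_0[Z_\ell^pZ_j^{p'}]=(1+o(1))\,\mathbb E_0Z_\ell^p\;\mathbb E_0Z_j^{p'}\tag{7}$$
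uniformly over distinct $\ell,j\in S'$ and $p,p'\in[0,2]$.

Suppose first that at least half the lags have $\beta_\ell\le\sigma^{-3}$, and keep those. For a sign $s$, the function $(1+2\beta s)^p$ is a constant multiple of $1+\rho s$, where $\rho=\tanh(p\operatorname{artanh}2\beta)\in[0,4\beta]$. Every kept lag has $N_\ell\beta_\ell^3\le1/(4\sigma)$. Lemma 4, with the larger $\rho$ in the first product, places $\mathbb E_0[Z_\ell^pZ_j^{p'}]/(\mathbb E_0Z_\ell^p\,\mathbb E_0Z_j^{p'})$ between $1$ and $e^{192/\sigma}$.

Otherwise, at least half the lags have $N_\ell\le N^*$. List those in increasing order and keep the entries in positions $N^*,2N^*,\dots$. For kept lags, the blocks $\{\ell+1,\dots,\ell+N^*\}$ are disjoint from each other and from $\{1,\dots,N^*\}$. All the products $s_is_{i+\ell}$ with $i\le N^*$ and $\ell\in S'$ are then independent, and (7) is exact.

*Truncation.* Put $G_\ell=(\log Z_\ell-\sigma^2/2)/\sigma$. Under $P_\ell^{\beta_\ell}$, $\log Z_\ell$ is a sum of independent terms of size $O(\beta_\ell)$. By (1) and (2), it has mean $\sigma^2/2+o(1)$ and variance $(1+o(1))\sigma^2$. Taylor expansion gives $\mathbb E_0[Z_\ell e^{uG_\ell}]\to e^{u^2/2}$ for each real $u$, uniformly in $\ell$. Taking $p=1+u/\sigma$ and $p'=1+v/\sigma$ in (7) gives
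$$\mathbb E_0[Z_\ell Z_je^{uG_\ell+vG_j}]\to e^{(u^2+v^2)/2}.$$
Along any choice of distinct pairs in $S'$, the finite measures $\mathbb E_0[Z_\ell Z_j\mathbf 1\{(G_\ell,G_j)\in\cdot\}]$ therefore converge weakly to the standard bivariate normal law.

Fix $y<x$, and set $Y_\ell=Z_\ell\mathbf 1\{G_\ell\le y\}$. Uniformly over distinct $\ell,j\in S'$,
$$\mathbb E_0Y_\ell\to\Phi(y),\qquad\mathbb E_0[Y_\ell Y_j]\to\Phi(y)^2 .$$
Also $Y_\ell\le Y^*:=e^{\sigma^2/2+y\sigma}$, and $(K+1)Y^*/k\le4N^*(K+1)e^{-(x-y)\sigma}\to0$. The diagonal terms contribute at most $Y^*/k$ to the second moment of $\bar Y=k^{-1}\sum_{S'}Y_\ell$. Thus $\bar Y\to\Phi(y)$ in $L^2(P_0)$.

*Transfer.* Since $A_\ell\in\mathcal G_{t_\ell}$, we have $P_\ell^{\beta_\ell}(A_\ell)=\mathbb E_0[Z_\ell\mathbf 1_{A_\ell}]$. Therefore
$$\max_{\ell\in S}P_\ell^{\beta_\ell}(A_\ell)\ge\frac1k\sum_{\ell\in S'}\mathbb E_0[Y_\ell\mathbf 1_{A_\ell}]\ge\mathbb E_0[\bar Y\mathbf 1_A]-\frac{KY^*}k=\Phi(y)P_0(A)-o(1).$$
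Let $y$ increase to $x$. □

**Lemma 6.** *Let $0<\beta_\ell\le1/8$ tend to zero, let $A_\ell\in\mathcal G_{t_\ell}$ for arbitrary dates $t_\ell$, and put $\sigma_\ell^2=2(t_\ell-\ell)_+D(\beta_\ell)$. If $\sum_\ell e^{-(\sigma_\ell+x)^2/2}=\infty$, then*
$$\Phi(x)\,P_0(A_\ell\text{ for all large }\ell)\le\limsup_{\ell\to\infty}P_\ell^{\beta_\ell}(A_\ell).$$

*Proof.* Fix $y<x$. Suppose $\#\{\ell:\sigma_\ell\le\sigma\}\le3\exp(\sigma^2/2+y\sigma)$ for all large $\sigma$. The lags with $r-1<\sigma_\ell^2/2\le r$ would contribute $O(e^{-(x-y)\sqrt{2r}})$ to the series. This is summable over integers $r$, a contradiction.

Hence, along a sequence $\sigma\to\infty$, at least $2k$ lags have $\sigma_\ell\le\sigma$, where $k=\lceil\exp(\sigma^2/2+y\sigma)\rceil$. Let $S$ consist of $k$ such lags that exceed $k$. For fixed $L$, apply Lemma 5 at $y$ with $A=\bigcap_{\ell\ge L}A_\ell$ and $K=0$. Then let $L\to\infty$ and $y\uparrow x$. □

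*Proof of Theorem 3(a).* With $t=t_\ell^+$, put
$$A_\ell=\{H_t\ge m_t,\ d_0(t,m_t)\le\delta_t\}.$$
On this event, $d_\ell(t,H_t)\ge\Delta_\ell(t,m_t)-\delta_t>\tau$. Safety gives $P_\ell(A_\ell)\le\alpha$. By (5), $P_0$-almost every outcome on which the schedule is kept lies in $A_\ell$ for all large $\ell$. Apply Lemma 6 at each $x<\theta^+$. □

*Proof of Theorem 3(c).* Expansion under $P_1$ uses up a fixed part of the error allowance of every remote lag. Choose $m$ with $J_m(b_1)>(1+\tau)/2$. For some date $N$, the event
$$B=\{H_N\ge m,\ d_1(N,m)\le(1-\tau)/2\}$$
has positive $P_1$-probability. The laws $P_0$ and $P_1$ are equivalent on $\mathcal G_N$, so $p:=P_0(B)>0$.

For $\ell\ge N+m$, we have $P_\ell(B)=p$, and $d_\ell(N,m)=d_0(N,m)>\tau$ on $B$. Simultaneous safety gives $P_\ell(A_\ell\setminus B)\le\alpha-p$. Lemma 6 applies to the events $A_\ell\setminus B$, which belong to $\mathcal G_{t_\ell^+}$ for large $\ell$. It gives $\Phi(\theta^+)\le(\alpha-p)/(1-p)<\alpha$. □

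### 3.2 Sufficiency: testing each lag at its deadline

The ideal rule discards a lag only when the evidence points against it. The rule below waits for the deadline and then discards the lag unless the evidence in its favor is nearly as large as that lag predicts.

*Proof of Theorem 3(b).* Use the minus sign throughout. If $\theta^-<\infty$, choose a real $x>\theta^-$ with $q\Phi(x)<\alpha$ and put
$$\lambda_\ell=\sigma_\ell^2/2+x\sigma_\ell .$$
Then $\sum_\ell e^{-\lambda_\ell}<\infty$ and $\sigma_\ell\to\infty$. If $\theta^-=\infty$, put $x=\lambda_\ell=\infty$. In both cases choose $0<\alpha'<\alpha-q\Phi(x)$.

Say that lag $\ell$ *fails at date $n$* if $n\ge t_\ell$ and $\log Z_\ell(n)\le\lambda_\ell$. Let $f_\ell$ be the $P_\ell$-probability that it ever fails. We claim that $\limsup f_\ell\le\Phi(x)$, which is trivial for $x=\infty$. The process $Z_\ell(t_\ell)/Z_\ell(n)$, $n\ge t_\ell$, is a mean-one $P_\ell$-martingale. For finite $x$, Ville's inequality and the central limit theorem give
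$$f_\ell\le P_\ell\{\log Z_\ell(t_\ell)\le\lambda_\ell+\sqrt{\sigma_\ell}\}+e^{-\sqrt{\sigma_\ell}}\longrightarrow\Phi(x).$$
Choose $\ell_0$ with $\alpha'+qf_\ell\le\alpha$ for all $\ell\ge\ell_0$.

Take $U$ uniform on $[0,1]$. If $U\le q$, obtain $C_n'$ from $C_n(\alpha')$ by deleting every lag $\ell\ge\ell_0$ that fails at date $n$. Otherwise put $C'_n=C_n(\alpha')$. Define
$$H_n=\max\{0\le H\le\max(n,m_n):d_i(n,H)\le\tau\ \ \forall i\in C_n'\}.\tag{8}$$
By (F1) and the choice of $\ell_0$, the true index is ever missing from $C_n'$ with probability at most $\alpha$. This is simultaneous safety. The rule dominates the ideal rule at level $\alpha'$, so (F3) gives expansion under every candidate.

Under $P_0$, Ville's inequality gives $P_0\{\sup_n\log Z_\ell(n)>\lambda_\ell\}\le e^{-\lambda_\ell}$. Almost surely, all but finitely many lags therefore fail at every date from their deadline onward. By (F2), the exceptions and the lags below $\ell_0$ eventually leave $C_n(\alpha')$. On $\{U\le q\}$ and for large $n$, every positive $\ell\in C_n'$ thus has $n<t_\ell$, and
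$$d_\ell(n,m_n)\le\Delta_\ell(n,m_n)+d_0(n,m_n)\le(\tau-\delta_n)+\delta_n=\tau .\tag{9}$$
Also $d_0(n,m_n)\le\tau$. Hence $H_n\ge m_n$. □

## 4 Optimal rates under independence

### 4.1 Polynomial amplitudes and their deadlines

For $b_\ell=\ell^{-\gamma}/8$, put
$$\bar m_n=\begin{cases}64z^2n^{2\gamma},&0<\gamma<1/2,\\[2pt]4\gamma z^2n/\log n,&\gamma\ge1/2.\end{cases}$$
For $\gamma\ge1/2$, real $x$, and large $n$, put
$$m_n(x)=\Big\lfloor\bar m_n\Big(1+2x\sqrt{\gamma/\log n}\Big)\Big\rfloor,\qquad\text{so that}\qquad2z\sqrt{\frac n{m_n(x)}}=\sqrt{\frac{\log n}\gamma}-x+o(1).\tag{10}$$
Let $\Pi_n(m)$ be the supremum of $P_0(H_n\ge m)$ over all predictors and all selectors that are fixed-date safe for them. These predictors need not converge, and the optimizing pair may depend on $n$.

**Theorem 7 (Optimal horizon).** *Let $b_\ell=\ell^{-\gamma}/8$ with $\gamma>0$.*

*(a) For every $\varepsilon>0$, $\Pi_n((1+\varepsilon)\bar m_n)\to\alpha$.*

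*(b) For every convergent predictor that strongly merges under $P_0$, some deterministic safely expanding selector has $\liminf H_n/\bar m_n\ge1$ almost surely under $P_0$.*

*(c) If $\gamma\ge1/2$, then for every real $x$,*
$$\Pi_n(m_n(x))\longrightarrow\min\Big\{1,\frac\alpha{\Phi(x)}\Big\}.$$

*(d) Let $\gamma\ge1/2$, and let a convergent predictor satisfy* (5) *for the schedule $m_n(x)$ with $\delta_n=o((\log n)^{-1/2})$. Then $\theta^+=\theta^-=x$. In particular, a safely expanding selector can keep $m_n(x)$ almost surely under $P_0$ if and only if $x<\Phi^{-1}(\alpha)$.*

By Proposition 12, part (d) covers both predictors of Mesawi (2026), with the weights specified there. The proof starts by locating the deadlines.

**Lemma 8.** *Let $b_\ell=\ell^{-\gamma}/8$. The following hold for either sign in Definition 2.*

*(i) If $\gamma\ge1/2$ and $m_n\sim cn/\log n$, then $\sigma_\ell^2\sim(8\gamma z^2/c)\log\ell$.*

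*(ii) If $\gamma\ge1/2$, $m_n=m_n(x)$, and $\delta_n=o((\log n)^{-1/2})$, then $\sigma_\ell=\sqrt{2\log\ell}-x+o(1)$.*

*(iii) If $\gamma<1/2$ and $m_n\sim cn^{2\gamma}$ with $0<c<64z^2$, then $\liminf\sigma_\ell^2/\ell^{1-2\gamma}>0$.*

*Proof.* Write $t=t_\ell$. By (3), every schedule satisfies
$$\tau/2\le\tau-\delta_t<J_{m_t}(b_\ell)\le b_\ell\sqrt{2m_t}.\tag{11}$$
In (i) and (ii), this gives $\ell\le\ell^{2\gamma}=O(t/\log t)$. Hence $\ell\le t-1$ for large $\ell$, and minimality of $t$ gives $J_{m_{t-1}}(b_\ell)\le\tau+\delta_{t-1}$. Since $m_{t-1}\sim m_t$, (4) yields $b_\ell\sqrt{m_t}\to z$. Therefore
$$2\log\ell=\gamma^{-1}\log t+O(\log\log t),\qquad\sigma_\ell=2b_\ell\sqrt t\,\{1+O(1/\log t)\},$$
which proves (i). In (ii), $m_t-m_{t-1}=O(1)$, so the same inequalities give
$$b_\ell\sqrt{m_t}=z+O(\delta_{t-1}+\delta_t+m_t^{-1/2})=z+o((\log t)^{-1/2}).$$
Now use (10).

In (iii), (4) and (11) give $b_\ell\sqrt{m_t}\ge z-o(1)$, or $(t/\ell)^{2\gamma}\ge64z^2/c-o(1)$. Thus $\liminf(t-\ell)/\ell>0$, and (2) finishes the proof. □

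*Proof of Theorem 7(b) and (d).* For each $j\ge2$, the schedule $\lceil(1-1/j)\bar m_n\rceil$ has $\theta^-=-\infty$, by Lemma 8(i) or (iii). Theorem 3(b) gives a deterministic safely expanding selector $H^{(j)}$ at level $\alpha2^{-j}$ that keeps it almost surely. The selector $\max_{2\le j\le n+1}H_n^{(j)}$ is safe by a union bound, and it proves (b).

Under the hypotheses of (d), Lemma 8(ii) gives
$$e^{-(\sigma_\ell+y)^2/2}=\ell^{-1}\exp\{-(y-x+o(1))\sqrt{2\log\ell}\}.$$
This is summable for $y>x$ and not for $y<x$. Hence $\theta^\pm=x$, and Theorem 3 applies. □

### 4.2 A converse for every predictor

A forecaster who need not stay near $P_0$ might lean toward the dependent candidates, so as to be accurate for all of them at once. The next lemma shows that, just beyond the separation horizon, one forecast can serve only polylogarithmically many lags.

**Lemma 9.** *Fix $\varepsilon>0$ and $v>z$. Let $m=m_n\ge n^\varepsilon$ and $K=\lceil\log^5n\rceil$. For large $n$, there is a set $\Gamma_n\subseteq\{0,1\}^n$ of $P_0$-probability at least $1-1/n$ with the following property. For every $h\in\Gamma_n$ and every law $Q$ on $\{0,1\}^m$, fewer than $K$ lags $\ell\le n$ satisfy both*
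$$z+1/\log n\le b_\ell\sqrt m\le v\qquad\text{and}\qquad d_{\rm TV}(P_{\ell,h,m},Q)\le\tau .$$

*Proof.* Put $u=z+1/\log n$ and $\zeta=\sqrt{8(\log n)/m}$. For distinct lags $\ell,j\le n$, define
$$T_\ell=\frac1{\sqrt m}\sum_{t=n+1}^{n+m}s_ts_{t-\ell},\qquad E_\ell=\{T_\ell>u\},\qquad V_{\ell j}=\frac1m\sum_{t=n+1}^{n+m}s_{t-\ell}s_{t-j}.$$

*Typical histories.* Under $P_0$, each $V_{\ell j}$ averages $m$ independent fair signs. Hoeffding's inequality and a union bound give $P_0\{\max|V_{\ell j}|>\zeta\}\le n^{-2}$. Let $\Gamma_n$ contain the histories given which this event has probability at most $1/n$. Markov's inequality gives $P_0(\Gamma_n)\ge1-1/n$.

*Pairs of lags.* We claim that, uniformly over $h\in\Gamma_n$ and $\ell\ne j$,
$$P_0(E_\ell\cap E_j\mid h)=\Phi(-u)^2+O(\zeta^{1/3}+1/n).\tag{12}$$
Generate the future from two independent simple random walks $W$ and $W'$. At date $t$, let $s_ts_{t-\ell}$ be the next unused step of $W$ if $s_{t-\ell}s_{t-j}=1$, and the next unused step of $W'$ otherwise. The choice of walk depends only on the past, so the resulting bits are independent and fair. With $\nu=m(1+V_{\ell j})/2$,
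$$\sqrt m\,T_\ell=W_\nu+W'_{m-\nu},\qquad\sqrt m\,T_j=W_\nu-W'_{m-\nu}.$$

Let $r=\lfloor m/2\rfloor$. Except with conditional probability $1/n$, both $\nu$ and $m-\nu$ are within $\zeta m$ of $r$. By Kolmogorov's inequality, except with probability $4\zeta^{1/3}$, each walk stays within $\zeta^{1/3}\sqrt m$ of its value at $r$ over that range. Outside these events, each coordinate of $(T_\ell,T_j)$ is within $2\zeta^{1/3}$ of the corresponding coordinate of $(W_r+W_r',W_r-W_r')/\sqrt m$.

The event that both of the latter coordinates exceed a level $w$ has interval sections in $W_r$ and in $W_r'$. Replacing these two variables in turn by independent $N(0,m/2)$ variables, the Berry–Esseen theorem shows that its probability is $\Phi(-w)^2+O(m^{-1/2})$. Taking $w=u\pm2\zeta^{1/3}$ proves (12).

*Averaging.* Suppose $K$ lags satisfy both conditions. Let $F$ be the average of their indicators $\mathbf 1_{E_\ell}$, and put
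$$\eta=\tfrac13\{2\Phi(u)-1-\tau\}\asymp1/\log n,\qquad B=\{F>\Phi(-u)+\eta\}.$$
Since $P_0(E_\ell\mid h)=\Phi(-u)+O(m^{-1/2})$, (12) gives $\mathbb E_0[(F-\Phi(-u))^2\mid h]=O(1/K)$. Hence $P_0(B\mid h)=O(\log^{-3}n)$.

The density of $P_{\ell,h,m}$ with respect to $P_{0,h,m}$ has second moment $(1+4b_\ell^2)^m\le e^{4v^2}$. The Cauchy–Schwarz inequality gives $P_\ell(B\mid h)=O(\log^{-3/2}n)=o(\eta)$. Under $P_\ell$, the variable $T_\ell$ has conditional mean $2b_\ell\sqrt m\ge2u$, so $P_\ell(E_\ell\mid h)\ge\Phi(u)-O(m^{-1/2})$.

On the other hand, the average of $Q(E_\ell\setminus B)$ over the $K$ lags equals $\mathbb E_Q[F\mathbf 1_{B^c}]\le\Phi(-u)+\eta$. Thus
$$\frac1K\sum_\ell\{P_\ell(E_\ell\setminus B\mid h)-Q(E_\ell\setminus B)\}\ge2\Phi(u)-1-\eta-o(\eta)>\tau,$$
a contradiction. □

*Proof of Theorem 7(c).* Put $m=m_n(x)$ and
$$S=\{\ell:z+1/\log n\le b_\ell\sqrt m\le z+2/\log n\}.$$
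These lags are at most $n$ for large $n$, and $|S|\asymp m^{1/(2\gamma)}/\log n$. By (10),
$$\sigma:=\max_{\ell\in S}\sqrt{2nD(b_\ell)}=\sqrt{\gamma^{-1}\log n}-x+o(1).$$
Since $\log|S|=(2\gamma)^{-1}\log n+O(\log\log n)$, every fixed $y<x$ has $\log|S|\ge\sigma^2/2+y\sigma$ for large $n$.

At each $n$, take any predictor and any fixed-date-safe selector. Put
$$A=\{H_n\ge m,\ X_{1:n}\in\Gamma_n\},\qquad A_\ell=\{d_\ell(n,H_n)>\tau\}.$$
By Lemma 9 with $Q=R_{h,m}$, every outcome in $A$ belongs to all but at most $K=e^{o(\sigma)}$ of the $A_\ell$, $\ell\in S$. Lemma 5, with all dates equal to $n$, gives
$$\alpha\ge\Phi(y)P_0(H_n\ge m)-o(1).$$
Letting $y\uparrow x$ proves $\limsup\Pi_n(m_n(x))\le\pi(x)$.

For the reverse bound, take the predictor of Proposition 12(a). By part (d), Theorem 3(b) and Fatou's lemma, $\liminf\Pi_n(m_n(x))\ge q$ for every $q<\pi(x)$. □

*Proof of Theorem 7(a).* Approving only on a seed event of probability $\alpha$ shows that $\Pi_n(m)\ge\alpha$ for every $m$. For $\gamma\ge1/2$, the upper bound follows from (c) as $x\to\infty$.

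For $\gamma<1/2$, put $m=\lceil(1+\varepsilon)\bar m_n\rceil$, $k=\lceil\log^6n\rceil$, and $S=\{n-k+1,\dots,n\}$. Uniformly on $S$, we have $b_\ell\sqrt m\to z\sqrt{1+\varepsilon}$ and $Z_\ell(n)\ge(1-2b_\ell)^k=1-o(1)$. With $A$ and $A_\ell$ as above, Lemma 9 gives
$$\alpha\ge\frac1k\sum_{\ell\in S}\mathbb E_0[Z_\ell(n)\mathbf 1_{A_\ell}]\ge(1-o(1))\Big(1-\frac Kk\Big)P_0(A)=P_0(H_n\ge m)-o(1).\qquad\square$$

### 4.3 Faster decay and the linear barrier

Faster decay leaves fewer lags at each amplitude scale and reduces the logarithmic loss. It never removes the loss entirely.

**Corollary 10.** *Let $R$ be convergent and strongly merge under $P_0$.*

*(a) For every vanishing positive amplitude sequence, every fixed-date-safe selector has $P_0(\liminf H_n/n>0)\le\alpha$.*

*(b) For every schedule $m_n=o(n)$, there is an amplitude sequence such that, for every such $R$, a safely expanding selector keeps the schedule $P_0$-almost surely.*

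*(c) Let $b_\ell=r^\ell/8$ with $0<r<1$, and let $m_n\sim cn/\log\log n$. If $0<c<2z^2$, a safely expanding selector keeps the schedule $P_0$-almost surely. If $c>2z^2$, every fixed-date-safe selector keeps it with $P_0$-probability at most $\alpha$.*

*Proof.* (a) Take $m_n=\lceil cn\rceil$, and choose $C$ with $1-e^{-C/2}>(1+\tau)/2$. By (3), $t_\ell^+\le\ell+\lceil C/(cb_\ell^2)\rceil$. Hence $\sigma_\ell^+$ is bounded and $\theta^+=\infty$. Apply Theorem 3(a) and let $c\downarrow0$.

(b) Choose $n_\ell\ge2\ell$ with $n/m_n\ge\ell$ for all $n\ge n_\ell$. Choose $0<b_\ell\le1/(8\ell)$ with $b_\ell^2m_n<\tau^2/8$ for all $n\le n_\ell$. By (11), $t_\ell^->n_\ell$ and $(\sigma^-_\ell)^2\ge2t_\ell^-b_\ell^2\ge\tau^2\ell/4$. Hence $\theta^-=-\infty$.

(c) For $t=t_\ell^\pm$, (11) gives $\ell=O(\log t)$. As in Lemma 8, $b_\ell\sqrt{m_t}\to z$. Thus $\ell\asymp\log t$ and $(\sigma_\ell^\pm)^2\sim(4z^2/c)\log\ell$. Both thresholds are $-\infty$ for $c<2z^2$ and $+\infty$ for $c>2z^2$. □

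## 5 The factor four in the ideal rule

The log likelihood ratio of a lag has standard deviation about $\sigma$. It is centered near $-\sigma^2/2$ under $P_0$ and near $\sigma^2/2$ under $P_\ell$. The ideal rule cuts near zero, which leaves each false lag a survival probability of roughly $e^{-\sigma^2/8}$. Rule (8) cuts near $\sigma^2/2$ and leaves roughly $e^{-\sigma^2/2}$. The next theorem proves that these extra survivors determine the ideal horizon.

**Theorem 11.** *Fix any positive weights $a_i$.*

*(a) Let $b_\ell\to0$, let $m_n\le n$ for large $n$, and assume* (5)*. If $\sum_\ell e^{-(\sigma_\ell^-)^2/\kappa}<\infty$ for some $\kappa>8$, the ideal rule keeps the schedule $P_0$-almost surely. If $\sigma^+_\ell\to\infty$ and $\sum_\ell e^{-(\sigma_\ell^+)^2/\kappa}=\infty$ for some $0<\kappa<8$, it keeps the schedule with $P_0$-probability zero.*

*(b) Let $b_\ell=\ell^{-\gamma}/8$, and let $R$ strongly merge under $P_0$. Almost surely under $P_0$,*
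$$\frac{H_n^*}{\bar m_n}\longrightarrow\begin{cases}1,&0<\gamma<1/2,\\1/4,&\gamma\ge1/2.\end{cases}$$
*For $\gamma\ge1/2$, the bound $\limsup H_n^*/\bar m_n\le1/4$ persists when $M$ is replaced by any probability law on binary sequences.*

*Proof.* Write $C_n=C_n(\alpha)$.

(a) Membership in $C_n$ requires $Z_\ell(n)\ge\alpha a_0$. Apply Ville's inequality to the supermartingale $\sqrt{Z_\ell(n)}$ from date $t_\ell^-$ onward. By (2) and (3),
$$P_0(\ell\in C_n\text{ for some }n\ge t_\ell^-)\le(\alpha a_0)^{-1/2}\exp\{-(1+o(1))(\sigma_\ell^-)^2/8\}.$$
Under the first hypothesis this is summable. The Borel–Cantelli lemma, (F2), and (9) prove the first assertion.

For the second, increase $\kappa$ if needed so that $2\le\kappa<8$. Put $c=\sqrt{2/\kappa}\in(1/2,1]$ and $\beta_\ell=cb_\ell$. By (2), $D(\beta_\ell)\le c^2D(b_\ell)$. The series in Lemma 6, with dates $t_\ell^+$, therefore diverges at $x=0$.

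Let $A_\ell=\{Z_\ell(t_\ell^+)<1\}$, where $Z_\ell$ uses the original amplitude. By (1), under $P_\ell^{\beta_\ell}$ its logarithm has mean $(c-1/2+o(1))(\sigma_\ell^+)^2$ and variance $O((\sigma_\ell^+)^2)$. Thus $P_\ell^{\beta_\ell}(A_\ell)\to0$. Lemma 6 shows that, almost surely under $P_0$, infinitely many lags have $Z_\ell(t_\ell^+)\ge1$. Since $\alpha M/P_0\to\alpha a_0<1$, all but finitely many of them are retained at their deadline $t=t_\ell^+$. By (5), they also have $d_\ell(t,m_t)>\tau$ eventually, and so $H_t^*<m_t$.

(b) The lower limits follow from (a) and Lemma 8(i) and (iii). For the upper limits, a retained lag $\ell\le t$ gives
$$J_{H_t^*}(b_\ell)\le\tau+\sup_Hd_0(t,H).$$
By (4) and monotonicity of $J$, retained lags $\ell\le t$ with $\ell\to\infty$ therefore force
$$H_t^*\le(z^2+o(1))\,b_\ell^{-2}.\tag{13}$$
Since $Z_t(t)=1$, (F2) puts the lag $\ell=t$ in $C_t$ eventually. This settles $\gamma<1/2$.

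Let $\gamma\ge1/2$. Fix $0<\mu<1$, and choose $c\in(1/2,1)$ and $\eta$ with $4c^2\mu<\eta<1$. For large $n$, put
$$S=\{\ell:\mu^2\le\gamma nb_\ell^2/\log n\le\mu\},\qquad k=|S|\asymp(n/\log n)^{1/(2\gamma)},\qquad\beta_\ell=cb_\ell .$$
Then $\min S\to\infty$ and $\max S=o(n)$. Let $A$ be the event that each $\ell\in S$ has $\log Z_\ell(t)\le\sqrt{\log n}$ at some date $t\in[\mu n,n]$. Below, $\varepsilon>0$ is a constant that may decrease from line to line.

Under $P_\ell^{\beta_\ell}$, both $\log Z_\ell^{\beta_\ell}(t)$ and $\log Z_\ell(t)$ are random walks whose squared step ranges sum to $O(\log n)$ by date $n$. By (1), the first has mean at most $(4c^2\mu+o(1))\log k$ at date $n$. The second has mean at least $\varepsilon\log n$ throughout $[\mu n,n]$. Hoeffding's maximal inequality gives, uniformly on $S$,
$$P_\ell^{\beta_\ell}\{Z_\ell^{\beta_\ell}(n)>k^\eta\}\le n^{-\varepsilon},\qquad P_\ell^{\beta_\ell}(A)\le n^{-\varepsilon}.$$
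Let $\bar Y$ be the average over $S$ of $Z_\ell^{\beta_\ell}(n)\mathbf 1\{Z_\ell^{\beta_\ell}(n)\le k^\eta\}$. Then $\mathbb E_0\bar Y\ge1-n^{-\varepsilon}$, and Lemma 4 gives
$$\mathbb E_0\bar Y^2\le k^{\eta-1}+\exp\big(96n\max_S\beta_\ell^3\big)\le1+O(n^{-\varepsilon}).$$
It follows that
$$P_0(A)\le\mathbb E_0[\bar Y\mathbf 1_A]+\mathbb E_0|\bar Y-1|=O(n^{-\varepsilon}).$$

This bound is summable along $n=\lceil\mu^{-i/2}\rceil$, $i\ge1$, and the corresponding intervals $[\mu n,n]$ cover all large dates. Almost surely, each late interval has a lag $\ell\in S$ with $Z_\ell(t)>e^{\sqrt{\log n}}$ throughout. For any law $M$, the ratio $M/P_0$ is a nonnegative $P_0$-martingale and is almost surely bounded. That lag is therefore eventually retained throughout its interval. By (13),
$$H_t^*\le(z^2+o(1))\frac{\gamma n}{\mu^2\log n}\le\Big(\frac{\gamma z^2}{\mu^3}+o(1)\Big)\frac t{\log t}.$$
Let $\mu\uparrow1$ along a sequence. □

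## 6 Related results and limits

The model, the safety requirements, the ideal rule, and the orders $n^{2\gamma}$ and $n/\log n$ are due to Mesawi (2026). So is the comparison of independence with an average over visible lags through a cycle expansion. That comparison uses an untruncated second moment at polynomial amplitudes and assumes strong merging. Here truncation gives the exact threshold, thinning allows arbitrary amplitudes and dates, and Lemma 9 removes the premise on the predictor for polynomial amplitudes. The randomization in Theorem 3(b) extends Remark 10 of that paper.

Truncating an average of likelihood ratios is a classical method. Burnashev and Begmatov (1990) and Ingster and Suslina (2003) study such averages for the detection of one signal among many orthogonal Gaussian alternatives, where the critical amplitude is $\sqrt{2\log k}$ and a normal distribution function describes the transition. The same average is the partition function of the random energy model (Bovier et al., 2002). In channel resolvability, Hayashi (2006) proves a truncated second-moment bound, and Watanabe and Hayashi (2014) derive the normal second-order term. Those settings have independent coordinates or independently drawn codewords. Lemma 5 treats overlapping statistics of one record, read at unrelated dates.

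The lag statistics are aperiodic autocorrelations. Schmidt (2014) proved that their maximum absolute value for a random binary sequence is asymptotic to $\sqrt{2n\log n}$ in probability, and Kasugai (2026) obtained its Gumbel limit. These results describe one statistic under independence. The converses here bound every selector and, in Theorem 7, every forecast.

The factor four is the ratio of the Stein and Chernoff exponents for nearby laws (Chernoff, 1952). A factor four also appears in the squared radius of split likelihood confidence sets for high-dimensional Gaussian means (Wasserman et al., 2020; Dunn et al., 2023). That loss involves sample splitting. The loss in Theorem 11 comes from using one likelihood threshold for all candidates.

The window in Theorem 7 narrows only as $(\log n)^{-1/2}$, so the leading constants should not be read as accurate approximations at moderate dates. Rule (8), like the ideal rule, uses exact total variation distances, and no computational claim is made for it.

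**Open problems.** Two questions are left unresolved. The first is the form of the series test without premise (5). Lemma 9 defeats hedging when many lags have nearly equal amplitudes, but a sparse catalog may let a forecast hedge among the few lags that matter at each date. The second is the width and profile of the transition around $64z^2n^{2\gamma}$ when $\gamma<1/2$.

## A Predictors that meet the premises

The chronological Brier aggregate of Mesawi (2026) averages the candidates' next-bit probabilities with weights $w_i(n)\propto a_ie^{-\eta L_i(n)}$. Here $L_i(n)$ is the cumulative squared loss of candidate $i$, and $0<\eta\le1/2$. Proposition 18 and Appendix D of that paper show that this aggregate and the mixture $M$ strongly merge under every candidate. For the aggregate, Proposition 18 also gives $\sup_Hd_0(n,H)\le C\sqrt{-\log w_0(n)}$, with $C$ depending only on $\eta$.

**Proposition 12.** *(a) For every amplitude sequence and schedule, some predictor strongly merges under every candidate and satisfies* (5) *with $\delta_n=0$.*

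*(b) Let $b_\ell=\ell^{-\gamma}/8$, $a_0=1/2$, and $a_\ell=1/(2\ell(\ell+1))$. For both $M$ and the Brier aggregate, there is an $\varepsilon>0$ such that $\sup_Hd_0(n,H)\le n^{-\varepsilon}$ for all large $n$, almost surely under $P_0$.*

*Proof.* (a) Let $\hat\imath(n)$ be the least maximizer of $a_iP_i(X_{1:n})$. By (F2), it eventually equals the true index almost surely. Put
$$\phi(t)=\min\{n\ge1:n+m_n\ge t\}-1 .$$
Then $\phi(t)<t$ and $\phi(t)\to\infty$. Predict $X_t$ with the kernel of $P_{\hat\imath(\phi(t))}$. For $n<t\le n+m_n$ we have $\phi(t)<n$, so the record at date $n$ fixes all indices used in the scheduled block. Under $P_0$ they are all zero for large $n$, and then $d_0(n,m_n)=0$.

For strong merging, let $B_N=\{\hat\imath(\phi(t))\ne i\text{ for some }t>N\}$. The predictor and $P_i$ give equal probability to every continuation along which only index $i$ is used. For $n\ge N$, therefore, $\sup_Hd_i(n,H)\le P_i(B_N\mid X_{1:n})$. This tends to $\mathbf 1_{B_N}$ by Lévy's upward theorem, and $P_i(B_N)\downarrow0$.

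(b) For $M$, put $\Sigma_n=\sum_{\ell\ge1}(a_\ell Z_\ell(n))^{3/4}$. The distance is at most the posterior weight of the positive lags, which is at most $2\Sigma_n^{4/3}$. For the aggregate, put
$$\Sigma_n=\sum_{\ell\ge1}a_\ell e^{-\eta(L_\ell(n)-L_0(n))}=\sum_{\ell\ge1}a_\ell\prod_{\ell<t\le n}e^{\eta b_\ell s_ts_{t-\ell}-\eta b_\ell^2},$$
so that $-\log w_0(n)\le2\Sigma_n$.

In the two cases, each one-step factor has $P_0$-mean at most $1-3b_\ell^2/8$ and $e^{-\eta b_\ell^2/2}$, respectively. Thus $\Sigma_n$ is a nonnegative supermartingale, and for some $c>0$,
$$\mathbb E_0\Sigma_n\le\sum_{\ell\ge1}\ell^{-3/2}e^{-c(n-\ell)_+b_\ell^2}.$$
Split the sum at $\ell=n^\xi$, where $\xi=\min\{1/2,1/(4\gamma)\}$. This gives $\mathbb E_0\Sigma_n=O(n^{-\xi/2})$. By Ville's inequality,
$$P_0\Big\{\sup_{n\ge2^i}\Sigma_n>2^{-i\xi/4}\Big\}=O(2^{-i\xi/4}).$$
The Borel–Cantelli lemma gives $\Sigma_n=O(n^{-\xi/4})$ almost surely, which proves the claim. □

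## References

Anton Bovier, Irina Kurkova, and Matthias Löwe. "Fluctuations of the Free Energy in the REM and the $p$-Spin SK Models." *Annals of Probability* 30(2) (2002): 605–651.

M. V. Burnashev and I. A. Begmatov. "On a Problem of Signal Detection Leading to Stable Distributions." *Theory of Probability and Its Applications* 35(3) (1990): 556–560.

Herman Chernoff. "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations." *Annals of Mathematical Statistics* 23(4) (1952): 493–507.

Robin Dunn, Aaditya Ramdas, Sivaraman Balakrishnan, and Larry Wasserman. "Gaussian Universal Likelihood Ratio Testing." *Biometrika* 110(2) (2023): 319–337.

Masahito Hayashi. "General Nonasymptotic and Asymptotic Formulas in Channel Resolvability and Identification Capacity and Their Application to the Wiretap Channel." *IEEE Transactions on Information Theory* 52(4) (2006): 1562–1575.

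Yuri I. Ingster and Irina A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Yuuki Kasugai. "A Square-Root Bound for the Peak Sidelobe Level of Binary Sequences." arXiv:2612.28471 (2026).

Albaraa Mesawi. "Safe Expanding Forecast Horizons: An Exact Stationary Lag Criterion with Expansion Bounds." Preprint, 22 October 2026.

Kai-Uwe Schmidt. "The Peak Sidelobe Level of Random Binary Sequences." *Bulletin of the London Mathematical Society* 46(3) (2014): 643–652.

Larry Wasserman, Aaditya Ramdas, and Sivaraman Balakrishnan. "Universal Inference." *Proceedings of the National Academy of Sciences* 117(29) (2020): 16880–16890.

Shun Watanabe and Masahito Hayashi. "Strong Converse and Second-Order Asymptotics of Channel Resolvability." arXiv:1404.5507 (2014).
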